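# Near optimal quantum proofs for Shannon and von Neumann entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an untrusted quantum proof reduces the query cost of entropy estimation. The input is a quantum probability oracle on $O(\log n)$ qubits. Put $N=n$ for a distribution on $n$ outcomes and $N=n^2$ for an $n$-dimensional mixed state. For additive error $\epsilon\le c/\log^3 n$ and a proof of $w\ge 1/\epsilon$ qubits, verifying the entropy takes
$$\tilde\Theta\Big(\big(1+\sqrt{N/w}\big)/\epsilon\Big)$$
queries. For the same errors, the least possible sum of proof length and queries is $\tilde\Theta((N/\epsilon^2)^{1/3}+1/\epsilon)$. The verifier tests variational certificates for the entropy and lets each query act on many copies of a certificate. At an extra cost polynomial in $1/\epsilon$, it verifies the whole spectrum. The lower bound hides the entropy in the phase of a product of random unitaries and limits how fast any verifier's acceptance probability can follow that phase.

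## I. Introduction

| Reference | Input | Proof | Queries |
|---|---|---|---|
| Ref. [4] | distribution | none | $\tilde O(\sqrt n/\epsilon)$ |
| Ref. [6] | distribution | none | $\tilde\Omega(\sqrt n)$ |
| **This paper** | distribution | $w$ qubits | $\tilde\Theta((1+\sqrt{n/w})/\epsilon)$ |
| Ref. [5] | state | none | $\tilde O(n/\epsilon)$ |
| Ref. [7] | state | none | $\tilde\Omega(n/\sqrt\epsilon+1/\epsilon)$ |
| **This paper** | state | $w$ qubits | $\tilde\Theta((1+n/\sqrt w)/\epsilon)$ |

*Table I. Query bounds for entropy. Our rows assume $\epsilon\le c/\log^3n$ and $w\ge1/\epsilon$.*

Entropy measures how far a source can be compressed, how much randomness it yields, and how entangled a pure state is. Estimating it is expensive in high dimension. Often, however, another party already knows the answer, for example the maker of the source. We ask how cheaply that party's claim can be checked without trust and without interaction.

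**Definition 1 (Quantum probability oracle [1]).** An oracle is a unitary $O$ on $\mathbb C^n\otimes\mathcal B$, where $n\le\dim\mathcal B\le n^{O(1)}$, such that
$$O|0\rangle=|\psi\rangle=\sum_{i=1}^n\sqrt{p_i}\,|\phi_i\rangle|\psi_i\rangle$$
for orthonormal families $(\phi_i)$ and $(\psi_i)$. In the *distribution case*, $|\phi_i\rangle=|i\rangle$ and we put $N=n$. In the *state case*, the $\phi_i$ are unknown and we put $N=n^2$. A query is a controlled use of $O$ or $O^\dagger$.

The quantity $H(p)=-\sum_ip_i\ln p_i$ is the Shannon entropy in the first case and the von Neumann entropy in the second.

Classically, Shannon entropy needs a nearly linear number of samples [2]. Quantum algorithms use $\tilde O(\sqrt n/\epsilon^2)$ queries [3], $\tilde O(\sqrt n/\epsilon^{1.5})$ queries [1] and, by the singular value separation method of Shin and Jeong, $\tilde O(\sqrt n/\epsilon)$ queries [4]. For states, $\tilde O(n/\epsilon)$ queries suffice [5]. In both cases $\tilde\Omega(\sqrt N)$ queries are necessary [6, 7]. Reference [4] also states a lower bound $\Omega(\sqrt n/\epsilon)$. We do not use it, since its composition step treats a bound for queries to a list of samples as a bound for queries to their frequencies.

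To get below $\sqrt N$, we give the algorithm a proof.

**Definition 2 (Verification).** A verifier receives a $w$-qubit proof, makes at most $T$ queries, and either rejects or outputs a value. It verifies a quantity within $\epsilon$ if, for every oracle:

- some proof makes it output a value with error at most $\epsilon$, with probability at least $2/3$;
- no proof makes it output a value with larger error, with probability above $1/3$.

The proof may depend on the oracle. Operations that do not involve the oracle are free.

Chiesa and Gur introduced proofs for distribution properties [8]. Herman and Rothblum verify entropy and other label-invariant properties interactively, with $\tilde O(\sqrt n)$ samples and communication at constant error [9]. For quantum proofs, Aaronson [10] and Sherstov and Thaler [11] proved lower bounds for permutation testing, the latter being $T^3w=\Omega(n)$. Quantum proofs in property testing are studied in [12], and unitary properties, including entanglement entropy, in [13, 14]. These works do not determine the cost of verifying entropy from a quantum oracle.

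**Theorem 1 (Main theorem).** There is a constant $c>0$ such that the following holds in both cases, for large $n$ and $0<\epsilon\le c/\log^3n$.

1. For every $w\ge1/\epsilon$, verifying $H(p)$ within $\epsilon$ with a $w$-qubit proof has query complexity $\tilde\Theta\big((1+\sqrt{N/w})/\epsilon\big)$.
2. The minimum of $w+T$ over all verifiers is $\tilde\Theta\big((N/\epsilon^2)^{1/3}+1/\epsilon\big)$.

Tildes hide powers of $\log(n/\epsilon)$. At inverse polylogarithmic error, the cost falls from $n^{1/2}$ to $n^{1/3}$ for Shannon entropy and from $n$ to $n^{2/3}$ for von Neumann entropy, even when every proof qubit is charged. Table I compares the bounds.

Section II collects the tools. Section III gives the verifier and extends it to the whole spectrum. Section IV proves the lower bound, and Section V lists open questions. The remaining proofs are in the Appendix.

## II. Preliminaries

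### A. Encodings and eigenvalue measurement

An operator $M$ has an *$\alpha$-encoding* if $M/\alpha$ is a known block of a unitary circuit with $O(1)$ queries. A known operator $M$ has an $\|M\|$-encoding. Encodings are closed under adjoints and under a bounded number of sums and products. Normalizations add under sums and multiply under products.

**Lemma 1 ([15, 16]).** Let $L$ be Hermitian with an $\alpha$-encoding, and let $0<g\le\alpha$. There is a measurement using $O((\alpha/g)\log(1/\delta))$ queries whose outcome, on any input, is within $g$ of an eigenvalue of $L$ with probability at least $1-\delta$. On an eigenvector, this holds for the corresponding eigenvalue.

### B. Representations of the unitary group

We use standard facts from [17]. The irreducible representations $\mathcal V_\nu$ of $U(b)$ are indexed by nonincreasing $\nu\in\mathbb Z^b$. Write $d_\nu$ for the dimension, $\chi_\nu$ for the character, and $|\nu|=\sum_i|\nu_i|$. Then $d_\nu\le b^{|\nu|}$. The positive entries of $\nu$ form a partition $\nu^+$, and the absolute values of its negative entries form a partition $\nu^-$. Littlewood–Richardson coefficients are denoted $c^\lambda_{\alpha\beta}$.

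**Lemma 2.**

(a) Measure the Young diagram of $\rho^{\otimes m}$. Its first row and first column are distributed as the lengths of the longest weakly increasing and strictly decreasing subsequences of $m$ independent letters drawn from the spectrum of $\rho$ (see [18]).

(b) Suppose $m$ registers $\mathbb C^b$ have a Young diagram with at most $\ell$ rows and columns. Let $S_j$ swap register $j$ with one extra register, and let $S_j'$ be its partial transpose on the extra register. On this subspace, $\|\sum_jS_j\|\le\ell$ and $\|\sum_jS'_j\|\le b+\ell$.

(c) For partitions $\lambda,\mu$, the multiplicity of $\mathcal V_\nu$ in $\mathcal V_\lambda\otimes\mathcal V_\mu^*$ is at most $\sum_\alpha c^\lambda_{\alpha\nu^+}c^\mu_{\alpha\nu^-}$.

Part (b) follows from the Casimir eigenvalue $\sum_i\lambda_i(\lambda_i+b+1-2i)$. The two sums have eigenvalues of the form $\lambda_i+1-i$ and $b+\lambda_i-i$.

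Part (c) follows from the theorem of Kashiwara and Vergne [19]. Polynomials in a $b\times b$ matrix and its conjugate form the module $\bigoplus_{\lambda,\mu}(\mathcal V_\lambda\otimes\mathcal V_\mu^*)\otimes\mathcal V_\lambda\otimes\mathcal V_\mu$. This module is a quotient of the tensor product of the invariants, $\bigoplus_\alpha\mathbb C\otimes\mathcal V_\alpha\otimes\mathcal V_\alpha$, with the harmonics, $\bigoplus_\nu\mathcal V_\nu\otimes\mathcal V_{\nu^+}\otimes\mathcal V_{\nu^-}$.

## III. Upper bound

The algorithm of [4] spends its queries on filtering $|\psi\rangle$ at each probability scale. Our prover supplies filtered vectors, and the verifier checks that they have low energy for suitable quadratic forms. Variational expressions of this kind go back to Kosaki [20] and are used for device-independent entropy bounds in [21].

### A. Testing quadratic forms in batches

Let $\mathcal Y=\mathbb C^n\otimes\mathcal B$ and $f_i=\phi_i\otimes\psi_i$. Define a space $\mathcal X$, vectors $e_i\in\mathcal X$, a map $A:\mathcal X\to\mathcal Y$ and an operator $P$ on $\mathcal Y$ as follows.

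- *Distribution case:* $\mathcal X=\mathbb C^n$, $e_i=|i\rangle$, $Ae_i=\sqrt{p_i}f_i$ and $P=\operatorname{diag}(p)\otimes I$.
- *State case:* $\mathcal X=\mathbb C^n\otimes\mathbb C^n$, $e_i=\phi_i\otimes\bar\phi_i$, $A|x\rangle|j\rangle=|x\rangle\otimes(\langle j|\otimes I)|\psi\rangle$ and $P=AA^\dagger$.

In both cases,
$$Ae_i=\sqrt{p_i}f_i,\qquad A^\dagger f_i=\sqrt{p_i}e_i,\qquad Pf_i=p_if_i,\qquad AA^\dagger\preceq P. \tag{1}$$

**Definition 3.** Let $\theta\ge1/n$, and write $z=(s,v,a)\in\mathcal W=\mathbb C\oplus\mathcal Y\oplus\mathcal X$. A *$\theta$-form* is a Hermitian form
$$E(z)=\langle z|D_0|z\rangle+\frac{b_1}{\theta}\langle v|P|v\rangle+b_2\Big\|R_0z-\frac{Aa}{\sqrt\theta}\Big\|^2,$$
where $b_1,b_2\in[0,1]$ and $D_0,R_0$ have $O(1)$-encodings. A vector is *$\theta$-flat* if it equals $(1,\sum_iv_if_i,\sum_ia_ie_i)$ with all $|v_i|^2,|a_i|^2\le\theta$.

**Theorem 2 (Batch test).** Let $E$ be a $\theta$-form, $1\le m\le N$ and $0<g<1$. There is a test with an $O(m\log n)$-qubit proof and
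$$O\Big(\frac{\sqrt{N/m}}{g}\,\log\frac{2n}{g}\,\log\frac1\delta\Big)$$
queries with the following guarantees. If $E(z)\le0$ for some $\theta$-flat $z$, some proof is accepted with probability at least $1-\delta$. If $E\succeq gI$, every proof is accepted with probability at most $\delta$.

*Proof.* See Appendix 1. ∎

The test compares one fresh copy of $|\psi\rangle$ with $m$ proof registers at once. For distributions, this is the table lookup of the collision algorithm [22]. For states, it uses sums of swaps and the operator behind port-based teleportation [23]. Flatness keeps these collective operators small in norm.

### B. Main algorithm

For $\tau>0$, put
$$G(\tau)=\sum_i\frac{\tau p_i}{\tau+p_i},\qquad \theta=\max\{\tau,1/n\},\qquad\beta=\sqrt{\tau/\theta}.$$
The following $\theta$-forms certify $G(\tau)\ge\gamma$ and $G(\tau)\le\gamma$, respectively, for $|\gamma|\le2$:
$$E^{\ge}_\gamma(z)=\gamma|s|^2-2\beta\operatorname{Re}\big(\bar s\langle\psi|v\rangle\big)+\beta^2\|v\|^2+\frac{\langle v|P|v\rangle}{\theta}+\|a\|^2,$$
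$$E^{\le}_\gamma(z)=-\gamma|s|^2+\Big\|s\psi-\frac{Aa}{\sqrt\theta}\Big\|^2+\beta^2\|a\|^2+\|v\|^2 .$$
The factor $\beta$ exploits the small total mass of probabilities below $1/n$, as the analysis in [4] does.

**Lemma 3.** Let $0<\eta<1$ and $\tau\ge\eta/n$. If $G(\tau)\ge\gamma$, then $E^\ge_\gamma$ is nonpositive on some $\theta$-flat vector. If $G(\tau)\le\gamma-\eta$, then $E^\ge_\gamma\succeq(\eta/3)I$. The same conclusions hold for $E^\le_\gamma$ when $G(\tau)\le\gamma$ and $G(\tau)\ge\gamma+\eta$, respectively.

*Proof.* See Appendix 2. ∎

> **Algorithm 1: Verifying the entropy**
>
> 1. Set $\eta=\epsilon/(C\ln(n/\epsilon))$ for a large constant $C$, and $h=1/\ln(n/\eta)$. Let $\mathcal T=\{e^{jh}:j\in\mathbb Z\}\cap[\eta/n,1/\eta]$.
> 2. For each $\tau\in\mathcal T$, read from the proof a multiple $\gamma_\tau\in[0,1]$ of $\eta$.
> 3. For each $\tau$, run the batch test on $E^\ge_{\gamma_\tau-\eta}$ and on $E^\le_{\gamma_\tau+\eta}$. Use separate proof registers, $g=\eta/3$ and $\delta=1/(6|\mathcal T|)$. Reject if any test rejects.
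> 4. Output $h\sum_{\tau\in\mathcal T}\big(\gamma_\tau-\frac{\tau}{1+\tau}\big)$.

**Theorem 3 (Upper bound).** For $1\le m\le N$ and $0<\epsilon\le1/2$, Algorithm 1 verifies $H(p)$ within $\epsilon$ using $O(m\log^3(n/\epsilon))$ proof qubits and $\tilde O(\sqrt{N/m}/\epsilon)$ queries.

*Proof.* See Appendix 3. ∎

### C. The whole spectrum

A form containing both $P$ and $A$ can certify that a vector is concentrated near one eigenvalue. This verifies the separation into scales itself.

**Theorem 4.** For $1\le m\le N$ and $0<\epsilon\le1/2$, the sorted vector $p^\downarrow$ can be verified within $\ell_1$ error $\epsilon$ using $\tilde O(m)\operatorname{poly}(1/\epsilon)$ proof qubits and $\tilde O(\sqrt{N/m})\operatorname{poly}(1/\epsilon)$ queries.

*Proof.* See Appendix 4. ∎

## IV. Lower bound

The usual way to remove a proof is to reduce the error to $2^{-w}$ and then guess the proof [11, 24]. This repeats the verifier about $w$ times, which is too costly for a tight bound in $\epsilon$. We use fewer repetitions and bound the derivative of the resulting matrix along a family of oracles.

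Let $K$ be the least even integer with $2^K\ge4n^3$. Put $d=\lfloor(n-1)/K\rfloor$ and $\omega=e^{2\pi i/K}$.

**Definition 4 (Hard instances).** Let $t\in\mathbb R$.

*Distribution case.* For phases $u_x,u'_x\in U(1)$, $x\in[d]$, put
$$\psi_t=\frac1{\sqrt{2Kd}}\sum_{x\in[d],\,l\in\mathbb Z_K}(u_x+e^{it}\omega^lu'_x)\,|x,l\rangle|x,l\rangle .$$
The *constraint* is $(u'_x/u_x)^K=1$ for every $x$.

*State case.* For $U_1,\dots,U_K\in U(d)$, let $\psi_t$ have coefficient matrix
$$\frac{I+e^{it}W}{\sqrt{2Kd}},\qquad W=\sum_{l\in\mathbb Z_K}|l+1\rangle\langle l|\otimes U_l .$$
The *constraint* is $U_K\cdots U_1=I$.

In the *free ensemble*, all parameters are independent and Haar distributed. The *constrained ensemble* conditions on the constraint. We reserve one label so that $\psi_t\perp|0\rangle$, and use the oracle
$$O_t=I-2|\varphi_t\rangle\langle\varphi_t|,\qquad \varphi_t=(|0\rangle-\psi_t)/\sqrt2 .$$

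Here $\psi_t$ is always a unit vector, and $O_t$ is the conjugate of $O_0$ by a known unitary. Under the constraint, $W$ is unitarily equivalent to $d$ copies of the cyclic shift. In both cases, the spectrum of a constrained instance therefore consists of the numbers
$$\frac{1+\cos(t+2\pi l/K)}{Kd},\qquad l\in\mathbb Z_K,$$
each repeated $d$ times. Its moments of order below $K$ do not depend on $t$, as in the moment matching arguments of [2, 7].

**Lemma 4.** If $\epsilon\le K^{-3}$, there are $t_0,t_1$ with $\Delta:=|t_1-t_0|\le5K^2\epsilon$ whose entropies differ by at least $3\epsilon$.

*Proof.* Use the expansion $\ln(1+\cos x)=-\ln2-2\sum_{j\ge1}(-1)^j\cos(jx)/j$. For $j\ge2$, the coefficient of $\cos jx$ in $(1+\cos x)\ln(1+\cos x)$ is then $2(-1)^j/(j^3-j)$. Hence the entropy is
$$H(t)=\mathrm{const}-\sum_{j=K,2K,\dots}\frac{2\cos jt}{j^3-j},$$
and $H(\pi/K)-H(0)\ge4/K^3$. Cut $[0,\pi/K]$ into $\lfloor4/(3\epsilon K^3)\rfloor$ equal intervals. One of them has the required endpoints. ∎

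A *$Q$-query amplitude* is a matrix element, between fixed unit vectors, of a unitary circuit with at most $Q$ queries. Write $\mathrm{coh}(\xi)=e^{-\|\xi\|^2/2}\bigoplus_j\xi^{\otimes j}/\sqrt{j!}$ for a coherent state. The next lemma is an exact, nonunitary version of the simulation of queries by copies [25, 26].

**Lemma 5.** Let $S\ge8$ and $1\le Q\le S/2$. Every $Q$-query amplitude for the oracle $I-2|\varphi\rangle\langle\varphi|$ equals
$$\langle\mathrm{coh}(\sqrt S\varphi)|X|\mathrm{coh}(\sqrt S\varphi)\rangle$$
for an operator $X$ independent of the unit vector $\varphi$, with $\|X\|\le2e^{40Q^2/S}$.

*Proof.* See Appendix 5. ∎

Weak coherent states carry little information about high representations. Fix $\sigma=2^{-14}$.

**Lemma 6.** For $U_1,\dots,U_r\in U(b)$, let $\Xi=\bigotimes_l\mathrm{coh}(\sqrt{\sigma b}\,U_l)$ and $F=\langle\Xi|X|\Xi\rangle$. Let $F_{\nu_1,\dots,\nu_r}$ be the Peter–Weyl components of $F$ on $U(b)^r$. Then
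$$\sum_{\nu_1,\dots,\nu_r}16^{|\nu_1|+\dots+|\nu_r|}\,\|F_{\nu_1,\dots,\nu_r}\|_2^2\le\|X\|^2 .$$

*Proof.* See Appendix 6. ∎

Set $S=4\sigma d$ for distributions and $S=4\sigma Kd^2$ for states, so that $S=\Theta(N/\log n)$. Then $\mathrm{coh}(\sqrt S\varphi_0)$ is a fixed state tensored with the state $\Xi$ of Lemma 6. The parameters are $(b,r)=(1,2d)$ and $(b,r)=(d,K)$, respectively.

**Lemma 7.** Let $F(t)=\sum_qF_qe^{iqt}$ be a $Q$-query amplitude for $O_t$, with $1\le Q\le S/4$. Put $B=2e^{160Q^2/S}$. In the constrained ensemble,
$$\mathbb E|F_q|^2\le2B^2\,4^{-|q|}.$$

*Proof.* Regard $F_q$ as a function of the unconstrained parameters. It is a sum of Peter–Weyl components of $F(0)$ with $\sum_l|\nu_l|\ge|q|$. For $f=|F_q|^2$, Lemmas 5 and 6 therefore give
$$\mathbb E_{\rm free}\,f\le B^2\,16^{-|q|}. \tag{2}$$

Moreover, $f$ is an average of the functions $e^{iq(t'-t)}F(t)\overline{F(t')}$. Each is a $2Q$-query amplitude for $O_0$. Thus Lemma 6 also applies to $f$, with $\|X\|\le B$.

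Since $f$ is a polynomial, Fourier inversion gives
$$\mathbb E_{\rm constr}\,f=\sum_\nu D_\nu\,\mathbb E_{\rm free}[f\,\Theta_\nu].$$
For states, $\Theta_\nu=\chi_\nu(U_K\cdots U_1)$ and $D_\nu=d_\nu$. For distributions, $\nu$ ranges over $\mathbb Z^d$, $\Theta_\nu=\prod_x(u'_x/u_x)^{K\nu_x}$ and $D_\nu=1$.

In both cases $|\Theta_\nu|\le D_\nu$ and $\|\Theta_\nu\|_2=1$. Also, $\Theta_\nu$ lies in a single component of total degree at least $K|\nu|$. By (2) and Lemma 6,
$$D_\nu\big|\mathbb E_{\rm free}[f\Theta_\nu]\big|\le D_\nu\min\{D_\nu B^216^{-|q|},\,B\,4^{-K|\nu|}\}\le D_\nu^2B^2\,4^{-|q|}2^{-K|\nu|}.$$
At most $(2d)^j$ indices have $|\nu|=j$, and they satisfy $D_\nu\le d^j$. Since $2d^32^{-K}\le1/2$, summing over $j$ proves the claim. ∎

**Theorem 5 (Lower bound).** Let $n$ be large, $\epsilon\le K^{-3}$ and $w\ge1$. Every verifier for $H(p)$ within $\epsilon$ with a $w$-qubit proof makes
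$$T=\Omega\left(\min\left\{\frac{\sqrt{N/w}}{\epsilon\log^{5/2}n},\ \frac{\sqrt{N/\epsilon}}{\log^{3/2}n}\right\}+\frac1{\epsilon\log^2n}\right)$$
queries.

*Proof.* Take $t_0,t_1$ from Lemma 4, and accept when the output is within $\epsilon$ of $H(t_1)$. Let $V(t)$ be the acceptance operator on the proof space, and let $\lambda(t)$ be its largest eigenvalue. Every constrained instance satisfies $\lambda(t_0)\le1/3$ and $\lambda(t_1)\ge2/3$.

Since $\|O_t-O_{t'}\|=O(|t-t'|)$, replacing the queries one at a time gives
$$1/\Delta=O(T). \tag{3}$$
We will show that also
$$1/\Delta=O\big(T\sqrt{w/S}+T^2/S\big). \tag{4}$$
These two bounds imply the theorem. If $w>S/256$ or $T>S/16$, then (4) follows from (3), so assume neither holds.

Put $k=\lceil\sqrt{Sw}/T\rceil$ and $Q=2kT$, so that $Q\le S/4$. Alternate the reflections about the verifier's initial and accepting subspaces $k$ times, as in [24, 27]. By Jordan's lemma, the block of this circuit on the proof space is
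$$M(t)=\cos\big(k\arccos(2V(t)-I)\big).$$
It has norm at most one, and its $4^w$ entries are $Q$-query amplitudes.

Write $M(t)=\sum_qM_qe^{iqt}$. Lemma 7 and the Hilbert–Schmidt bound give $\mathbb E\|M_q\|\le\sqrt2\,2^wB\,2^{-|q|}$. Hence, for some $J=O(w+Q^2/S)$, there is a constrained instance with
$$\sum_{|q|>J}|q|\,\|M_q\|\le1 .$$
Fix this instance. The part of $M$ with $|q|\le J$ has norm at most $2$ for all $t$. Bernstein's inequality then gives $\|M'(t)\|\le2J+1$.

By Weyl's inequality, the ordered eigenvalues of $M(t)$ are $(2J+1)$-Lipschitz. The function $\cos(k\arccos(2\lambda(t)-1))$ is a continuous selection among them, so it has the same Lipschitz constant. Between $t_0$ and $t_1$, the angle $\arccos(2\lambda(t)-1)$ sweeps an interval of length at least $2/3$. This function therefore has total variation $\Omega(k)$. It follows that
$$1/\Delta=O(J/k)=O(w/k+kT^2/S),$$
which gives (4) by the choice of $k$. ∎

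*Proof of Theorem 1.* For small enough $c$, the hypothesis on $\epsilon$ gives $\epsilon\le K^{-3}$. It also ensures that $1/\epsilon$ qubits suffice for Theorem 3 with $m=1$.

For part 1, apply Theorem 3 with the largest $m\le N$ that fits in $w$ qubits. Theorem 5 matches this bound, because $w\ge1/\epsilon$ implies $\sqrt{N/w}/\epsilon\le\sqrt{N/\epsilon}$.

For part 2, let $x=(N/\epsilon^2)^{1/3}$. Taking $m=\min\{N,\lceil x\rceil\}$ gives the upper bound. If $N\epsilon\ge1$, then both $w+\sqrt{N/w}/\epsilon$ and $\sqrt{N/\epsilon}$ are at least $x$. If $N\epsilon<1$, then $x<1/\epsilon$. In either case, Theorem 5 gives the lower bound. ∎

## V. Discussion

For $\epsilon\le c/\log^3n$ and $w\ge1/\epsilon$, a quantum proof replaces $N$ by $N/w$ in the query bound $\sqrt N/\epsilon$, until the Heisenberg limit $1/\epsilon$ is reached. No verifier improves on this by more than logarithmic factors. The lower bound treats $t_0$ and $t_1$ symmetrically, so it also applies to certifying only that the entropy is high, or only that it is low.

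We have not determined the complexity for $w<1/\epsilon$, and we have not bounded gate counts. Several further questions remain.

- Can the verifier be implemented with a number of gates nearly linear in $w+T$?
- What are the corresponding tradeoffs for Rényi entropies, and for the fidelity or trace distance of two unknown states?
- For states of low rank, can the rank replace the dimension? The dimension enters our test through the term $b$ in Lemma 2(b).

## Appendix: Proofs of theorems and lemmas

### 1. Proof of Theorem 2

Let $\bar E=m^{-1}\sum_jE_j$ act on $\mathcal W^{\otimes m}$. Each register has a *type* $s$, $v$ or $a$, given by its summand of $\mathcal W$. For a large constant $C$, put
$$\ell=\lceil C(\log(2n/g)+m\theta)\rceil,$$
and add $\lceil C\sqrt m\rceil$ to $\ell$ in the state case.

Define a known projector $\Pi$, block diagonal in the types, by the following condition.

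- *Distributions:* no label $i\in[n]$ occurs in more than $\ell$ registers. The label of a type-$v$ register is its first tensor factor.
- *States:* two Young diagrams each have at most $\ell$ rows and columns. One belongs to the $\mathcal B$ factors of the type-$v$ registers. The other belongs to the second factors of the type-$a$ registers.

Let $\hat E$ be the compression of $\bar E$ to the range of $\Pi$.

**Step 1: the compression preserves the promise.** If $E\succeq gI$, then $\hat E\succeq gI$.

Suppose instead that $E(z)\le0$ for a flat $z$. Normalize $z$, which can only decrease its coefficients. For distributions, a given label occurs at least $\ell$ times in $z^{\otimes m}$ with probability at most $(2em\theta/\ell)^\ell\le2^{-\ell}$.

For states, each relevant one-register marginal has eigenvalues $x_i\le\theta$, with $\sum_ix_i\le1$. The cycle expansion of the complete symmetric polynomial $h_\ell$ gives $\ell!\,h_\ell(x)\le\prod_{j<\ell}(1+j\theta)$. By Lemma 2(a) and a union bound over subsequences, the first row reaches length $\ell$ with probability at most
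$$\binom m\ell h_\ell(x)\le\Big(\frac{e^2m(1+\ell\theta)}{\ell^2}\Big)^\ell\le2^{-\ell}.$$
The same bound holds for the first column.

In both cases, $\|(I-\Pi)z^{\otimes m}\|^2\le4n2^{-\ell}$. Since $\|\bar E\|=O(n)$, the vector $\Pi z^{\otimes m}$ shows that $\lambda_{\min}(\hat E)\le g/10$ when $C$ is large.

**Step 2: encodings.** We show that $\hat E=D+R^\dagger R$, where $D\succeq-\Lambda I$ for a constant $\Lambda\ge1$, and $D,R$ have $\alpha$-encodings with
$$\alpha=O\big(\sqrt{N/m}\,\log(2n/g)\big).$$

Choosing $j$ in uniform superposition gives $O(1)$-encodings of $m^{-1}\sum_jD_{0,j}$ and of the column $m^{-1/2}\sum_j|j\rangle\otimes R_{0,j}$. For the other terms, prepare $|\psi\rangle$ in a fresh register.

*Distributions.* On a type-$a$ register $j$ and the fresh register, define
$$\Gamma_j|i\rangle|i',y\rangle=\delta_{ii'}|i,y\rangle,$$
and let $\Gamma_j$ vanish on other types. Let $\Gamma'_j$ project onto the event that register $j$ has type $v$ and carries the same label as the fresh register. Then $\Gamma_j|\psi\rangle=A_j$ and $\langle\psi|\Gamma'_j|\psi\rangle=P_j$.

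On the range of $\Pi$, both $\sum_j\Gamma_j^\dagger\Gamma_j$ and $\sum_j\Gamma'_j$ have norm at most $\ell$. So the known columns $\sum_j|j\rangle\otimes\Gamma_j\Pi$ and $\sum_j|j\rangle\otimes\Gamma'_j\Pi$ have norm at most $\sqrt\ell$. Let $R$ stack all the maps
$$\sqrt{\frac{b_2}m}\Big(R_{0,j}-\frac{\Gamma_j|\psi\rangle}{\sqrt\theta}\Big)\Pi\qquad\text{and}\qquad\sqrt{\frac{b_1}{m\theta}}\;\Gamma'_j|\psi\rangle\,\Pi, \tag{5}$$
and let $D$ be the compression of $m^{-1}\sum_jD_{0,j}$. The normalization is $O(1+\sqrt{\ell/(m\theta)})$, which is $O(\alpha)$ because $\theta\ge1/n$.

*States.* Let $\Gamma_j$ apply $\sum_i\langle i|\langle i|$ to the second factor of a type-$a$ register $j$ and the first factor of the fresh register. Again $\Gamma_j|\psi\rangle=A_j$. By Lemma 2(b), its column has norm at most $\sqrt{n+\ell}$ on the range of $\Pi$. Let $R$ stack only the first maps in (5).

Next, $P_j=\langle\psi|S_j|\psi\rangle$, where $S_j$ swaps the two $\mathcal B$ factors when register $j$ has type $v$, and vanishes otherwise. On the range of $\Pi$, we have $\|\sum_jS_j\|\le\ell$. Let $D$ be the compression of $m^{-1}\sum_j(D_{0,j}+b_1P_j/\theta)$. It is bounded below by a constant because $P\succeq0$.

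The normalizations of $R$ and $D$ are $O(1+\sqrt{(n+\ell)/(m\theta)})$ and $O(1+\ell/(m\theta))$. Both are $O(\alpha)$, since $\theta\ge1/n$ and $m\le n^2$.

**Step 3: the test.** The operator
$$L=\begin{pmatrix}D&\sqrt{2\Lambda}\,R^\dagger\\ \sqrt{2\Lambda}\,R&-2\Lambda I\end{pmatrix}$$
has an $O(\alpha)$-encoding. A number $x>-2\Lambda$ is an eigenvalue of $L$ exactly when
$$Z(x)=D-xI+\frac{2\Lambda}{2\Lambda+x}R^\dagger R$$
is singular.

Suppose $\hat E\succeq gI$. For $-2\Lambda<x\le0$, we have $Z(x)\succeq\hat E$. For $0<x\le g/2$,
$$\Big(1+\frac x{2\Lambda}\Big)Z(x)\succeq\Big(g-\frac x2-\frac{5x}4\Big)I\succ0 .$$
So $L$ has no eigenvalue in $(-2\Lambda,g/2]$.

Suppose $\lambda_{\min}(\hat E)\le g/10$. Then $Z(-\Lambda)\succeq0$, while $Z(g/10)\preceq\hat E-(g/10)I$. By continuity, $L$ has an eigenvalue in $[-\Lambda,g/10]$. The honest proof is a corresponding eigenvector, which occupies $O(m\log n)$ qubits.

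The verifier first checks that the proof lies in the known space on which $L$ acts. It then applies Lemma 1 with precision $g/10$, and accepts outcomes in $[-\Lambda-g/10,\,g/5]$. ∎

### 2. Proof of Lemma 3

Put $G=G(\tau)$ and
$$v_*=\sum_i\frac{\sqrt{\tau\theta p_i}}{\tau+p_i}f_i,\qquad a_*=\sum_i\frac{\sqrt\theta\,p_i}{\tau+p_i}e_i .$$
The $i$th squared coefficient of either vector is at most $\theta\min\{1,p_i/\tau\}$. Hence $(1,v_*,0)$ and $(1,0,a_*)$ are flat, and $\|v_*\|^2,\|a_*\|^2\le\theta\min\{n,1/\tau\}=1$.

Completing squares using (1) gives
$$E^\ge_\gamma(z)=(\gamma-G)|s|^2+\langle v-sv_*|\,\beta^2+P/\theta\,|v-sv_*\rangle+\|a\|^2,$$
$$E^\le_\gamma(z)=(G-\gamma)|s|^2+\langle a-sa_*|\,\beta^2+A^\dagger A/\theta\,|a-sa_*\rangle+\|v\|^2 .$$
This proves the claims about flat vectors. For the other claims, use $\beta^2=\min\{1,n\tau\}\ge\eta$ together with
$$|s|^2+\|v\|^2\le3\big(|s|^2+\|v-sv_*\|^2\big)$$
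and its analogue for $a$. ∎

### 3. Proof of Theorem 3

For $0<x\le1$, the function
$$u\mapsto\frac{e^u}{e^u+x}-\frac{e^u}{e^u+1}$$
is the convolution of the logistic density with the indicator of $[\ln x,0]$. Its integral is $\ln(1/x)$. Its Fourier transform at frequency $y$ has modulus at most $\ln(1/x)\,\pi y/\sinh(\pi y)$. By Poisson summation, the trapezoidal rule with step $h$ has error $O(e^{-1/h}\ln(1/x))$.

Taking $x=p_i$ and averaging with weights $p_i$ yields
$$H(p)=h\sum_{\tau\in e^{h\mathbb Z}}\Big(G(\tau)-\frac\tau{1+\tau}\Big)+O(\eta).$$
Each summand lies between $0$ and $\min\{n\tau,1/\tau\}$. Restricting the sum to $\mathcal T$ therefore costs $O(\eta)$.

If $|\gamma_\tau-G(\tau)|\le2\eta$ for all $\tau\in\mathcal T$, the output has error $O(\eta\log(n/\eta))$. This is at most $\epsilon$ for large $C$.

An honest prover sends values within $\eta$. By Lemma 3 and Theorem 2, all tests then accept with probability at least $2/3$. If some value is off by more than $2\eta$, one of its two forms is at least $(\eta/3)I$. That test accepts with probability at most $\delta$, whatever the state of its register.

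There are $O(\log^2(n/\epsilon))$ tests, which gives the stated costs. ∎

### 4. Proof of Theorem 4

We obtain error $O(\epsilon)$, which suffices after rescaling. Put $\kappa=\epsilon^2$, $\mathcal I=[\ln(\epsilon/n)-1,\,1]$ and $\eta=\epsilon/|\mathcal I|$. Define
$$k(y)=\frac{y}{(y-1)^2+\kappa^2y},\qquad Y_p(u)=\sum_ip_i\,k(p_ie^{-u}).$$
The denominator of $k$ is at least $\kappa^2(1+y)^2/4$. Hence $k\le\kappa^{-2}$, and both $|k'(y)|$ and $|yk'(y)|$ are at most $16\kappa^{-4}$.

**Certifying a lower bound on $Y_p(u)$.** Let $\tau=e^u$ with $u\in\mathcal I$, and let $\zeta=\eta\kappa^4/16$. For $|\gamma|\le\kappa^{-2}$, consider
$$E(z)=\gamma|s|^2-2\operatorname{Re}\big(\bar s\langle\psi|v\rangle\big)+\Big\langle v\Big|\frac P\tau+\zeta-2+\kappa^2\Big|v\Big\rangle+\|a\|^2+\frac1\zeta\Big\|v-\frac{Aa}{\sqrt\tau}\Big\|^2 .$$

The last two terms are minimized at $a=Jv$, where
$$J=(\zeta+A^\dagger A/\tau)^{-1}A^\dagger/\sqrt\tau,\qquad\|J\|\le\zeta^{-1/2}.$$
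Their minimum is $\langle v|(\zeta+AA^\dagger/\tau)^{-1}|v\rangle$. The remaining quadratic term in $v$ is therefore given by
$$\Sigma=P/\tau+\zeta+(\zeta+AA^\dagger/\tau)^{-1}-2+\kappa^2 .$$
By (1), $\Sigma\succeq\kappa^2I$ and $\Sigma^{-1}f_i=k(\zeta+p_i/\tau)f_i$.

Put $v_*=\Sigma^{-1}\psi$ and $Y'=\langle\psi|v_*\rangle$. Then $|Y'-Y_p(u)|\le\eta$, $\|v_*\|\le\kappa^{-2}$, and
$$E(z)\ge(\gamma-Y')|s|^2+\kappa^2\|v-sv_*\|^2+\|a-Jv\|^2,$$
with equality at $(1,v_*,Jv_*)$.

The bounds on $k$ show that this vector is $\theta$-flat for $\theta=\max\{4\tau\kappa^{-4},1/n\}$. Moreover, $(\zeta\tau/\theta)E$ is a $\theta$-form. If $Y'\le\gamma-\eta$, this form is at least $\eta^{O(1)}I$.

Apply Theorem 2 with $\gamma=\gamma_u-2\eta$, where $\gamma_u\in[0,\kappa^{-2}]$ is the claimed value. The test can be passed if $Y_p(u)\ge\gamma_u-\eta$. It rejects with high probability if $Y_p(u)\le\gamma_u-4\eta$.

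**Lower bounds suffice.** The prover sends claims $\gamma_u$ on a grid in $\mathcal I$ of spacing $\eta\kappa^4$. The verifier runs all the tests, each with failure probability at most one third divided by the grid size. It then finds a probability vector $q$ with $|Y_q(u)-\gamma_u|\le\eta$ on the grid, and outputs $q^\downarrow$. It rejects if a test fails or no such $q$ exists. An honest prover passes, since $q=p$ is available.

For soundness, we may assume $Y_p(u)>\gamma_u-4\eta$ on the grid. Then $Y_p\ge Y_q-O(\eta)$ throughout $\mathcal I$.

Let $Z=\int k(e^x)\,dx=\Omega(1/\kappa)$. The function $Y_p/Z$ is the density of $\ln p_i+\xi$, where $i\sim p$ and $\xi$ is independent with density $k(e^x)/Z$. Since $k(e^x)\le x^{-2}$, we have $\Pr[|\xi|>\epsilon]=O(\epsilon)$. In particular, $Y_q/Z$ has mass $O(\epsilon)$ outside $\mathcal I$. The two densities therefore have total variation distance
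$$Z^{-1}\int(Y_q-Y_p)_+=O(\epsilon).$$

By Kantorovich duality on the line,
$$\|p^\downarrow-q^\downarrow\|_1=\sum_if(p_i)-\sum_if(q_i)$$
for some $1$-Lipschitz $f$ with $f(0)=0$. The function $g(x)=e^{-x}f(e^x)$ is $2$-Lipschitz and bounded by $1$, and $\sum_if(p_i)=\mathbb E_{i\sim p}\,g(\ln p_i)$. Adding $\xi$ changes this expectation by $O(\epsilon)$, and likewise for $q$. Hence $\|p^\downarrow-q^\downarrow\|_1=O(\epsilon)$. ∎

### 5. Proof of Lemma 5

Let $r=\lfloor S/(2Q)\rfloor$, so that $r\ge S/(4Q)$. The oracle is the $r$th power of
$$I+(e^{i\pi/r}-1)|\varphi\rangle\langle\varphi|=\langle\varphi|\,\big(I+(e^{i\pi/r}-1)\,\mathrm{SWAP}\big)\,|\varphi\rangle,$$
where the outer bra and ket refer to a fresh register. The operator in parentheses has norm $\sqrt{5-4\cos(\pi/r)}\le e^{\pi^2/r^2}$, and so does its controlled version.

Use a new register for each of the $Qr\le S/2$ factors. The amplitude becomes $\langle\varphi^{\otimes Qr}|X_0|\varphi^{\otimes Qr}\rangle$, with
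$$\|X_0\|\le e^{\pi^2Q/r}\le e^{40Q^2/S}.$$

The particle number of the coherent state is Poisson with mean $S$. By Chebyshev's inequality, it is at least $Qr$ with some probability $\pi_0\ge1/2$. Let $X$ act as $(X_0\otimes I)/\pi_0$, compressed to the symmetric subspace, on those sectors, and as zero on the others. ∎

### 6. Proof of Lemma 6

First consider one block, $\xi_U=\mathrm{coh}(\sqrt{\sigma b}\,U)$. Its Fock space is $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal V_\lambda$, over partitions with at most $b$ rows. The $\lambda$-component of $\xi_U$ is $y_\lambda/\sqrt{d_\lambda}$ times the matrix of $U$ in $\mathcal V_\lambda$, where
$$y_\lambda^2=e^{-\sigma b^2}g_\lambda g'_\lambda,\qquad g_\lambda=\frac{(\sigma b^2)^{|\lambda|}f^\lambda}{|\lambda|!},\qquad g'_\lambda=\frac{d_\lambda}{b^{|\lambda|}} .$$
Here $f^\lambda$ counts standard tableaux, and $\sum_\lambda y_\lambda^2=1$. By Schur orthogonality,
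$$\Omega=\mathbb E|\xi_U\rangle\langle\xi_U|=\bigoplus_\lambda\frac{y_\lambda^2}{d_\lambda^2}I .$$

Define a map $\Phi$ from Hilbert–Schmidt operators to $L^2(U(b))$ by
$$\Phi(Y)(U)=\langle\xi_U|\Omega^{-1/4}Y\Omega^{-1/4}|\xi_U\rangle .$$
It is bounded because $\sum_\lambda y_\lambda d_\lambda<\infty$. The operator $\Phi\Phi^*$ has kernel
$$|\langle\xi_U|\Omega^{-1/2}|\xi_{U'}\rangle|^2=\Big|\sum_\lambda y_\lambda\chi_\lambda(U^{-1}U')\Big|^2 .$$
By Lemma 2(c), its eigenvalue $\kappa_\nu$ on the $\nu$-component satisfies
$$\kappa_\nu\le\frac1{d_\nu}\sum_\alpha\Big(\sum_\lambda c^\lambda_{\alpha\nu^+}y_\lambda\Big)\Big(\sum_\mu c^\mu_{\alpha\nu^-}y_\mu\Big). \tag{6}$$

Both $g$ and $g'$ are nonnegative specializations of the Schur functions. Thus $\sum_\lambda c^\lambda_{\alpha\beta}g_\lambda\le g_\alpha g_\beta$, and likewise for $g'$. The hook-content formula gives
$$g_\beta=\frac{(\sigma b^2)^{|\beta|}d_\beta}{\prod_{(i,j)\in\beta}(b+j-i)} .$$
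A column of height $h$ contributes at least $b!/(b-h)!\ge(b/e)^h$ to the denominator. By Cauchy–Schwarz,
$$\sum_\lambda c^\lambda_{\alpha\beta}y_\lambda\le y_\alpha\sqrt{g_\beta g'_\beta}\le y_\alpha\,(e\sigma)^{|\beta|/2}d_\beta . \tag{7}$$

By Weyl's dimension formula, $d_{\nu^+}d_{\nu^-}/d_\nu$ is a product over pairs $i<j$ with $u=\nu_i>0$ and $v=-\nu_j>0$. With $h=j-i$, each factor is
$$\frac{(h+u)(h+v)}{h(h+u+v)}\le1+\frac{uv}{h^2}\le\sqrt{\Big(1+\frac{u^2}{h^2}\Big)\Big(1+\frac{v^2}{h^2}\Big)} .$$
For fixed $i$, or fixed $j$, the values of $h$ are distinct. Since $\prod_{h\ge1}(1+u^2/h^2)\le e^{\pi u}$, we obtain
$$d_{\nu^+}d_{\nu^-}\le e^{\pi|\nu|/2}d_\nu . \tag{8}$$

Combining (6)–(8),
$$\kappa_\nu\le\big(e^{(1+\pi)/2}\sqrt\sigma\big)^{|\nu|}\le(8\sqrt\sigma)^{|\nu|}=16^{-|\nu|}.$$

Let $\mathsf D$ multiply the $\nu$-component by $4^{|\nu|}$. Then $\mathsf D\Phi$ is a contraction between Hilbert spaces, and so is its $r$th tensor power. Finally, $F=\Phi^{\otimes r}(Y)$ for
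$$Y=(\Omega^{\otimes r})^{1/4}X(\Omega^{\otimes r})^{1/4}.$$
Hölder's inequality gives $\|Y\|_{\rm HS}\le\|X\|$, which proves the lemma. ∎

## References

[1] A. Gilyén and T. Li, "Distributional property testing in a quantum world," arXiv:1902.00814.

[2] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," IEEE Trans. Inf. Theory **62**, 3702 (2016).

[3] T. Li and X. Wu, "Quantum query complexity of entropy estimation," IEEE Trans. Inf. Theory **65**, 2899 (2019).

[4] M. Shin and K. Jeong, "Near optimal quantum algorithm for estimating Shannon entropy," arXiv:2509.07452.

[5] J. Huang, C. Li, L.-F. Zhang, Y. Wu, and Y. Zhang, "Breaking the multiplicative overhead in quantum entropy estimation," arXiv:2609.40179.

[6] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back," STOC (2018).

[7] Q. Wang, "A unified complexity framework for quantum property testing," arXiv:2608.02600.

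[8] A. Chiesa and T. Gur, "Proofs of proximity for distribution testing," ITCS (2018).

[9] T. Herman and G. N. Rothblum, "Verifying the unseen: Interactive proofs for label-invariant distribution properties," STOC (2022).

[10] S. Aaronson, "Impossibility of succinct quantum proofs for collision-freeness," Quantum Inf. Comput. **12**, 21 (2012).

[11] A. A. Sherstov and J. Thaler, "Vanishing-error approximate degree and QMA complexity," arXiv:1909.07498.

[12] M. Dall'Agnol, T. Gur, S. Roy Moulik, and J. Thaler, "Quantum proofs of proximity," arXiv:2105.03697.

[13] A. She and H. Yuen, "Unitary property testing lower bounds by polynomials," ITCS (2023).

[14] J. Weggemans, "Lower bounds for unitary property testing with proofs and advice," Quantum **9**, 1717 (2025).

[15] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, "Quantum singular value transformation and beyond," STOC (2019).

[16] G. H. Low and I. L. Chuang, "Hamiltonian simulation by qubitization," Quantum **3**, 163 (2019).

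[17] R. Goodman and N. R. Wallach, *Symmetry, Representations, and Invariants* (Springer, 2009); I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995).

[18] R. O'Donnell and J. Wright, "Quantum spectrum testing," arXiv:1501.05028.

[19] M. Kashiwara and M. Vergne, "On the Segal–Shale–Weil representations and harmonic polynomials," Invent. Math. **44**, 1 (1978).

[20] H. Kosaki, "Relative entropy of states: A variational expression," J. Operator Theory **16**, 335 (1986).

[21] P. Brown, H. Fawzi, and O. Fawzi, "Device-independent lower bounds on the conditional von Neumann entropy," Quantum **8**, 1445 (2024).

[22] G. Brassard, P. Høyer, and A. Tapp, "Quantum cryptanalysis of hash and claw-free functions," LATIN (1998).

[23] S. Ishizaka and T. Hiroshima, "Asymptotic teleportation scheme as a universal programmable quantum processor," Phys. Rev. Lett. **101**, 240501 (2008).

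[24] C. Marriott and J. Watrous, "Quantum Arthur–Merlin games," Comput. Complex. **14**, 122 (2005).

[25] S. Lloyd, M. Mohseni, and P. Rebentrost, "Quantum principal component analysis," Nat. Phys. **10**, 631 (2014).

[26] Q. Wang and Z. Zhang, "Quantum lower bounds by sample-to-query lifting," arXiv:2308.01794.

[27] D. Nagaj, P. Wocjan, and Y. Zhang, "Fast amplification of QMA," Quantum Inf. Comput. **9**, 1053 (2009).
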